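# Rigidity of Fejér monotone methods and strong convergence of proximal algorithms in Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We prove that, in any Hadamard space, a Fejér monotone minimization method whose iterates depend continuously on the objective can be forced to follow the gradient flow. If $f$ is continuous, convex, bounded on bounded sets and has a minimizer, then for a suitable increasing convex $\varphi$ all iterates for $\varphi\circ f$ stay as close as we wish to the gradient curve of $f$. A version for deterministic oracle methods needs no continuity but uses one extra real variable. Consequently, a space admits a continuous Fejér method that always converges strongly if and only if the proximal algorithm always does, and one that always selects the nearest minimizer if and only if it is an $\mathbb R$-tree. On a two-dimensional Euclidean CAT(0) complex with finitely many shapes, resolvent iteration converges strongly for all solvable monotone equilibrium problems with everywhere defined resolvent exactly when the complex contains no flat sector of infinite angle.

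2020 *Mathematics Subject Classification.* 90C33, 47H05, 47J25, 53C23.

*Key words and phrases.* Equilibrium problems, Proximal algorithms, Fejér monotonicity, Gradient flows, Hadamard space.

## 1. INTRODUCTION

Let $K$ be a closed convex subset of an Hadamard space $(X,d)$. The *equilibrium problem* [8] for $F:K\times K\to\mathbb R$ asks for

$$z\in K\ \text{ with }\ F(z,y)\ge 0\ \text{ for all } y\in K. \tag{1.1}$$

We write $E(K,F)$ for the set of solutions. Minimization of $f$ is the case $F_f(x,y)=f(y)-f(x)$.

The proximal algorithm of Martinet [23] and Rockafellar [27] was carried over to Hadamard spaces by Bačák [3], and to monotone vector fields on them in [12, 13]. It is Fejér monotone, meaning that no step increases the distance to a solution. This property leads to $\Delta$-convergence, but strong convergence can fail. Hilbert space counterexamples are known for averaged iterations [16], gradient flows [5], the proximal algorithm [17] and alternating projections [18]. Recent ones concern Cesàro means [7], Douglas–Rachford splitting [11] and FISTA [15]. Each treats a particular method. The usual remedies [6, 21, 28] keep a fixed anchor point and give up Fejér monotonicity.

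In [19], Inuwa, Chaipunya, Kumam and Salisu defined a resolvent $J_F$ through tangent space products. In spaces whose half-spaces $\{z:d(z,y)\le d(z,x)\}$ are convex, they stated strong convergence of

$$y^n=J_Fx^n,\qquad K_{n+1}=\{z\in K_n: d(z,y^n)\le d(z,x^n)\},\qquad x^{n+1}=P_{K_{n+1}}x^n, \tag{1.2}$$

where $K_0=K$. This scheme projects the current iterate, so it has no anchor and is Fejér monotone. Their proof, however, applies to the projections of a fixed point. This raises a general question: on a given space, can some Fejér monotone method behave better than the proximal algorithm?

Our purpose is to answer it by a rigidity theorem. Call a method *stable* if each iterate depends continuously on the objective. Theorem 3.1 shows that every stable Fejér method can be made to follow gradient curves and proximal trajectories, for all time and with any accuracy. Theorem 3.2 does the same on $X\times\mathbb R$ for deterministic oracle methods, without stability. For stable Fejér methods on an arbitrary Hadamard space we deduce the following.

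- Some method always converges strongly if and only if the proximal algorithm does. These are also exactly the spaces where a variant of (1.2) always converges strongly for bifunctions that are convex and lower semicontinuous in the second variable (Theorem 3.3).
- Some method always finds the nearest minimizer if and only if the space is an $\mathbb R$-tree (Theorem 3.4).
- No method has shorter trajectories than the proximal algorithm in the worst case (Corollary 3.1).

The last two statements have content already in the Euclidean plane. We make the first one geometric for convex subsets of Hilbert spaces and for two-dimensional Euclidean complexes with finitely many shapes (Proposition 3.3 and Theorem 3.5).

The closest earlier idea known to us is due to Longinetti, Manselli and Venturi [22], who describe steepest descent curves of nested convex bodies in $\mathbb R^n$ by monotonicity of distances. Successive projections onto moving sets go back to Moreau [24], and the related self-contracted curves are studied in [14, 26]. We also use resisting oracles [25] and the construction of convex functions from nested sets (see [9] and its references).

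Section 2 collects known facts and defines the methods considered. Section 3 contains the results and their proofs.

## 2. PRELIMINARIES

Throughout, $X$ is an Hadamard space, that is, a complete geodesic space in which

$$d^2((1-t)x\oplus ty,v)\le(1-t)d^2(x,v)+td^2(y,v)-t(1-t)d^2(x,y). \tag{2.3}$$

The metric projection onto a nonempty closed convex set $C$ satisfies

$$d^2(x,P_Cx)+d^2(P_Cx,y)\le d^2(x,y)\qquad(y\in C). \tag{2.4}$$

A bounded sequence *$\Delta$-converges* to $z$ if, for every subsequence $\{x^{n_j}\}$, the point $z$ minimizes $\limsup_j d(\cdot,x^{n_j})$.

**Proposition 2.1** ([4, Chapters 2, 5, 6]). *Let $f:X\to(-\infty,\infty]$ be proper, convex and lower semicontinuous (lsc), with a minimizer.*

(1) *The minimizer $p=\operatorname{prox}_{\lambda f}x$ of $\lambda f+\frac12d^2(\cdot,x)$ is a nonexpansive function of $x$, and*
$$d^2(p,y)+d^2(x,p)\le d^2(x,y)+2\lambda\,[f(y)-f(p)]\qquad(y\in X). \tag{2.5}$$

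(2) *If $\sum\lambda_n=\infty$, the proximal algorithm $x^{n+1}=\operatorname{prox}_{\lambda_nf}x^n$ satisfies $f(x^n)\downarrow\min f$.*

(3) *The gradient curve $\gamma:[0,\infty)\to X$ starting at a point of $\operatorname{dom}f$ is continuous, $f(\gamma(t))\downarrow\min f$, and*
$$d^2(\gamma(t+h),y)\le d^2(\gamma(t),y)+2h\,[f(y)-f(\gamma(t+h))]\qquad(y\in X,\ h>0). \tag{2.6}$$

The resolvent of [19], with $\measuredangle_z$ denoting the Alexandrov angle, is
$$J_Fx=\{z\in K: F(z,y)\ge d(z,x)\,d(z,y)\cos\measuredangle_z(x,y)\ \text{ for all }y\in K\}.$$
We call $F$ *admissible* if $F(x,y)+F(y,x)\le0$ on $K\times K$, $E(K,F)\ne\emptyset$, and $J_Fx\neq\emptyset$ for all $x\in K$.

**Proposition 2.2** ([19, Propositions 3.3, 3.4 and Lemma 3.4]). *For admissible $F$, the map $J_F$ is single-valued and nonexpansive on $K$, its fixed point set is $E(K,F)$, and*
$$d^2(J_Fx,x)+d^2(J_Fx,y)\le d^2(x,y)+2F(J_Fx,y)\qquad(x,y\in K). \tag{2.7}$$
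*If $f:X\to\mathbb R$ is convex and lsc, then $J_{F_f}=\operatorname{prox}_f$.*

Taking $y\in E(K,F)$ in (2.7) shows that $x^n=J_F^nx^0$ satisfies $d(x^n,x^{n+1})\to0$. Any such orbit of a nonexpansive map with a fixed point $\Delta$-converges to a fixed point [2].

Let $\Gamma(X)$ be the set of continuous convex functions $X\to\mathbb R$ that are bounded on bounded sets and have a minimizer.

**Definition 2.1.** A *Fejér method* on $X$ assigns to each $f\in\Gamma(X)$ and $x^0\in X$ points $x^1,x^2,\dots$ and numbers $b^n\ge0$, with $b^0=0$ and $b^n\to0$, such that $\liminf_nf(x^n)=\min f$ and
$$d(x^m,z)\le d(x^n,z)+b^n\qquad(m\ge n,\ z\in\arg\min f).$$
It is *stable* if, for fixed $x^0$ and $n$, the pair $(x^n,b^n)$ is continuous in $f$ under uniform convergence on bounded sets.

Ordinary Fejér monotonicity is the case $b^n\equiv0$. A stable method may use any information about $f$.

**Definition 2.2.** A *query* is a pair $(v,\lambda)\in X\times(0,\infty)$. Its answer consists of $\operatorname{prox}_{\lambda f}v$ and the germ of $f$ at $v$. An *oracle method* outputs each $(x^n,b^n)$ after finitely many queries. Its next action, whether a query or an output, is an arbitrary function of $x^0$ and its history of actions and answers.

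**Example 2.1.** The following are stable Fejér methods.

(a) *The proximal algorithm with $\lambda_n=1$.* Only stability needs proof. Let $p=\operatorname{prox}_fx$, and suppose $|f'-f|<s^2/4$ on the closed ball of radius $s$ about $p$. By (2.5), $f'+\frac12d^2(\cdot,x)$ is larger at distance $s$ from $p$ than at $p$. By convexity, $\operatorname{prox}_{f'}x$ lies in that ball. Now use nonexpansiveness and induction on $n$.

(b) *The sampled gradient flow $x^n=\gamma(n)$.* It is Fejér monotone by (2.6). Let $\gamma'$ be the gradient curve of $f'$ from $x^0$, where $|f'-f|\le\eta$ within distance $1$ of the bounded curve $\gamma$. While $\gamma'$ stays in this region, applying (2.6) to each curve gives
$$d^2(\gamma(t+h),\gamma'(t+h))\le d^2(\gamma(t),\gamma'(t))+4h\eta+2h[f(\gamma(t))-f(\gamma(t+h))].$$
Summing and letting $h\to0$ yields $d^2(\gamma(t),\gamma'(t))\le4\eta t$. This holds on all of $[0,n]$ if $4\eta n<1$.

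(c) *The inertial proximal algorithm* $x^{n+1}=\operatorname{prox}_f(x^n+\alpha(x^n-x^{n-1}))$ in a Hilbert space, with $x^{-1}=x^0$ and $0\le\alpha<1/3$. Put $b^n=\|x^n-x^{n-1}\|$ and $r_n=\|x^n-z\|$ for a minimizer $z$. By [1], $b^n\to0$ and $\mu_n=r_n^2-\alpha r_{n-1}^2+2\alpha(b^n)^2$ is nonincreasing. Since $\mu_n\le(1-\alpha)(r_n+b^n)^2$, induction gives $r_m\le r_n+b^n$ for $m\ge n$. Then (2.5) gives $f(x^n)\to\min f$, and stability follows as in (a).

**Definition 2.3.** Let $C_1\supset C_2\supset\cdots$ be closed convex sets with nonempty intersection. A sequence with $p^i=P_{C_i}p^{i-1}$ for $i\geq 1$ is a *nested projection sequence*. Its *polygon* is the piecewise geodesic curve with $\gamma(i)=p^i$.

A *descent curve with target $S$* is either such a polygon, with $S=\bigcap C_i$, or a gradient curve of some $f\in\Gamma(X)$, with $S=\arg\min f$.

By (2.5), every proximal sequence is a nested projection sequence, with $C_i=\{f\le f(x^i)\}$.

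**Definition 2.4.** A sequence $\{x^n\}$ *$\varepsilon$-follows* a curve $\gamma$ if there are integers $0=n_0<n_1<\cdots$ and times $0=t_0\le t_1\le\cdots\to\infty$ such that
$$d(x^n,\gamma(t))<\varepsilon\qquad\text{whenever } n_k\le n\le n_{k+1}\text{ and }t_k\le t\le t_{k+1}.$$

## 3. MAIN RESULTS

The plan is to reveal constraints to a method one at a time, each with a weight too small to have been noticed earlier. The first lemma supplies the constraints.

**Lemma 3.1.** *Let $\gamma$ be a descent curve with target $S$, and let $\delta>0$. There are times $0=t_0\le t_1\le\cdots\to\infty$, continuous convex functions $g_k\ge0$ and numbers $e_k,M_k\ge0$ such that, with $q_k=\gamma(t_k)$:*

(1) *$\sup_kg_k$ is bounded on bounded sets, the common zero set of the $g_k$ is $S$, and $g_j(q_k)=0$ for $j\le k$;*

(2) *$\sum e_k<\delta^2$, and $d(\gamma(t),q_k)<\delta$ for $t_k\le t\le t_{k+1}$;*

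(3) *for all $y\in X$,*
$$d^2(y,q_{k+1})\le d^2(y,q_k)+e_k+M_kg_k(y). \tag{3.8}$$

*Proof.* For a gradient curve of $f$, take $t_k=kh$ and
$$g_k=(f-f(q_k))_+,\qquad e_k=2h[f(q_k)-f(q_{k+1})],\qquad M_k=2h.$$
Then (1) holds because $f(q_k)\downarrow\min f$, and (3) follows from (2.6). Taking $y=q_k$ in (2.6) gives $d^2(\gamma(t),q_k)\le e_k$ on $[t_k,t_{k+1}]$. Since $\sum e_k=2h[f(q_0)-\min f]$, (2) holds for small $h$.

For a polygon, let $s_i=d(p^{i-1},p^i)$ and choose positive integers $N_i$ with $\sum s_i^2/N_i<\delta^2$. Divide $[p^{i-1},p^i]$ into pieces of length $h_i=s_i/N_i$ by points $q_{i,0},\dots,q_{i,N_i}$. Then $d(q_{i,j},C_i)=s_i-jh_i$. Put
$$g_{i,j}=\big(d(\cdot,C_i)-s_i+jh_i\big)_+,$$
and list the pairs $(i,j)$ lexicographically. Property (1) holds because all later segments lie in $C_i$, $g_{i,N_i}=d(\cdot,C_i)$, and $g_{i,j}\le d(\cdot,S)$.

Let $j<N_i$ and $q=q_{i,j}$. For every $y$,
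$$h_id(y,C_i)+\tfrac12d^2(y,q)\ge h_id(q,C_i)-h_id(y,q)+\tfrac12d^2(y,q)\ge h_id(q,C_i)-\tfrac12h_i^2,$$
with equality at $y=q_{i,j+1}$. So this point is $\operatorname{prox}_{h_id(\cdot,C_i)}q$, and (2.5) gives (3.8) with $e_k=h_i^2$ and $M_k=2h_i$. For $j=N_i$ the next point is the same point, and we take $e_k=M_k=0$. Property (2) follows from the choice of $N_i$. □

Let $\mathcal W$ be the set of rational sequences $w=(w_k)_{k\ge0}$ with $0\le w_k\le2^{-k}$. We say that $w$ has *order $k$* if its positive entries are exactly $w_0,\dots,w_k$.

**Lemma 3.2.** *Suppose that (3.8) holds in a metric space, and let $R>0$ satisfy $R^2>d^2(x^0,q_0)+\sum e_k$. For each $w\in\mathcal W$ let points $x^n(w)$ and numbers $b^n(w)\ge0$ be given, with $x^0(w)=x^0$ and $b^0(w)=0$. Assume that for every $k$ and every $w$ of order $k$:*

(1) *$d(x^m(w),q_k)\le d(x^n(w),q_k)+b^n(w)$ for $m\ge n$;*

(2) *$b^n(w)\to0$ and $\liminf_ng_k(x^n(w))=0$;*

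(3) *for each $n$, $(x^n(w'),b^n(w'))\to(x^n(w),b^n(w))$ when $w'_j=w_j$ for $j\le k$ and $\sup_{j>k}w'_j\to0$.*

*Then there are $w\in\mathcal W$ with all entries positive and integers $0=n_0<n_1<\cdots$ such that $d(x^n(w),q_k)<R$ for $n_k\le n\le n_{k+1}$.*

*Proof.* Put $R_k=(R^2-\sum_{j\ge k}e_j)^{1/2}$. We choose $w_k$ and $n_k$ inductively so that the sequences belonging to $w^{(k)}=(w_0,\dots,w_k,0,\dots)$ satisfy
$$s:=d(x^{n_k},q_k)+b^{n_k}<R_k.$$
For $k=0$, take $w_0=1$ and $n_0=0$.

Suppose this holds for $k$. By (1), $d(x^n,q_k)\le s$ for all $n\ge n_k$. By (3.8) and (2),
$$\liminf_n\,[d(x^n,q_{k+1})+b^n]\le(s^2+e_k)^{1/2}<R_{k+1}.$$
Hence there is $n_{k+1}>n_k$ with
$$d(x^n,q_k)<R_k\quad(n_k\le n\le n_{k+1}),\qquad d(x^{n_{k+1}},q_{k+1})+b^{n_{k+1}}<R_{k+1}. \tag{3.9}$$

These are finitely many strict inequalities. By (3), there is $\tau>0$ such that they hold for every $w'\in\mathcal W$ that begins with $w_0,\dots,w_k$ and has all later entries at most $\tau$. Choose a rational $w_{k+1}$ with $0<w_{k+1}\le\min\{\tau,w_k/2\}$. Then (3.9) holds for $w^{(k+1)}$, which completes the induction. Since the entries decrease, (3.9) also holds for the final sequence $w$, for every $k$. □

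We can now prove the rigidity theorem.

**Theorem 3.1.** *Consider a stable Fejér method on an Hadamard space $X$. Let $\gamma$ be a descent curve with target $S$, and let $\varepsilon>0$. There is $\tilde f\in\Gamma(X)$ with $\arg\min\tilde f=S$ such that the iterates for $\tilde f$, started at $\gamma(0)$, $\varepsilon$-follow $\gamma$.*

*If $\gamma$ is a gradient curve of $f\in\Gamma(X)$, one can take $\tilde f=\varphi\circ f$ with $\varphi$ convex and strictly increasing on $[\min f,\infty)$.*

*Proof.* Apply Lemma 3.1 with $\delta=\varepsilon/2$, and put $f_w=\sup_kw_kg_k$ for $w\in\mathcal W$. On bounded sets this is a uniform limit of finite maxima. It is nonnegative and vanishes on $S$, so $f_w\in\Gamma(X)$. Let $(x^n(w),b^n(w))$ be the output of the method for $f_w$ from $q_0$.

If $w$ has order $k$, then $q_k$ minimizes $f_w$ and $f_w\ge w_kg_k$. This gives hypotheses (1) and (2) of Lemma 3.2. Hypothesis (3) follows from stability, because
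$$0\le f_{w'}-f_w\le\Big(\sup_{j>k}w'_j\Big)\sup_jg_j .$$
Take $w$ from Lemma 3.2 with $R=\delta$, and let $\tilde f=f_w$. Its zero set is $S$, and its iterates $\varepsilon$-follow $\gamma$ by Lemma 3.1(2).

In the gradient case, $\tilde f=\varphi\circ f$ with $\varphi(s)=\sup_kw_k(s-f(q_k))_+$. This convex function vanishes at $\min f$ and is positive to its right, so it is strictly increasing there. □

An oracle method need not be stable. A query at an exact minimizer could detect an arbitrarily weak new constraint. We prevent this by hiding the minimizers in one extra variable.

**Theorem 3.2.** *Consider a Fejér oracle method on $X\times\mathbb R$. Let $\gamma$ be a descent curve in $X$ with target $S$, and let $0<\varepsilon<1$. There are $\beta\in(0,\varepsilon)$ and $\tilde f\in\Gamma(X\times\mathbb R)$ with $\arg\min\tilde f=S\times\{\beta\}$ such that the iterates for $\tilde f$, started at $(\gamma(0),0)$, $\varepsilon$-follow the curve $(\gamma,0)$.*

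*Proof.* Apply Lemma 3.1 with $\delta=\varepsilon/4$. For $\beta\in[0,1)$ let $\beta_k=2^{-k}\lfloor2^k\beta\rfloor$ and $I_k(\beta)=[\beta_k,\beta_k+2^{-k}]$. Define
$$u_{\beta,w}(x,t)=\sup_k\max\{w_kg_k(x),\,2^{-k}\operatorname{dist}(t,I_k(\beta))\},\qquad f_{\beta,w}=u_{\beta,w}^2.$$
Then $f_{\beta,w}\in\Gamma(X\times\mathbb R)$, its minimum is $0$, and all its minimizers have last coordinate $\beta$. Call two such functions *$\tau$-close* if their suprema differ only in terms whose coefficients ($w_k$ or $2^{-k}$) are at most $\tau$.

*Step 1. If $f=f_{\beta,w}$ and $f(v)>0$, then for small $\tau$ every $\tau$-close function gives the same answer to the query $(v,\lambda)$.*

Let $p=\operatorname{prox}_{\lambda f}v$. Suppose $f(p)=0$, so that $p\ne v$. By convexity of $u_{\beta,w}$, the value of $\lambda f+\frac12d^2(\cdot,v)$ at $(1-s)p\oplus sv$ is at most
$$\lambda s^2f(v)+\tfrac12(1-s)^2d^2(p,v).$$
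For small $s>0$ this is less than its value at $p$, a contradiction. Thus $f(p)>0$.

On small balls about $v$ and $p$, the function $u_{\beta,w}$ is bounded away from zero, while all terms with coefficient at most $\tau$ are uniformly $O(\tau)$. So for small $\tau$ every $\tau$-close function equals $f$ on these balls. It has the same germ at $v$. It also has the same proximal point, since a local minimizer of a convex function is global.

*Step 2. Choice of $\beta$.* Run the method from $(\gamma(0),0)$ on all $f_{\beta',w}$ with $\beta'$ dyadic rational and $w$ finitely supported. These runs make countably many queries in total. Choose $\beta\in(0,\delta)$ different from the last coordinate of every queried point.

Let $w$ be finitely supported. We claim that the run on $f_{\beta,w}$ never queries a point with last coordinate $\beta$. Otherwise, consider the first such query. All earlier queries are at non-minimizers. The function $f_{\beta_N,w}$ is $2^{-N}$-close to $f_{\beta,w}$, so for large $N$ it gives the same earlier answers by Step 1. The method therefore makes the same query on $f_{\beta_N,w}$, contrary to the choice of $\beta$.

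*Step 3.* Inequality (3.8) holds in $X\times\mathbb R$ for the points $(q_k,\beta)$ and the functions $(x,t)\mapsto g_k(x)$. The outputs for $f_{\beta,w}$ satisfy hypotheses (1) and (2) of Lemma 3.2, as before. By Steps 1 and 2, for $w$ of finite order, each output is unchanged when a sufficiently small tail is added to $w$. This gives (3).

Apply Lemma 3.2 with $R=2\delta$, and let $\tilde f=f_{\beta,w}$. For $n_k\le n\le n_{k+1}$ and $t_k\le t\le t_{k+1}$ we get $d(x^n,(\gamma(t),0))<2\delta+\beta+\delta<\varepsilon$. □

Next we replace the half-spaces in (1.2) by cuts of the kind used by Iusem and Sosa [20]. With $x^0\in K_0=K$, let

$$y^n=J_Fx^n,\qquad K_{n+1}=\{z\in K_n:F(y^n,z)\le0\},\qquad x^{n+1}=P_{K_{n+1}}x^n. \tag{3.10}$$

**Theorem 3.3.** *For an Hadamard space $X$, the following are equivalent, each being required for all starting points.*

(1) *Some stable Fejér method converges strongly for every $f\in\Gamma(X)$.*

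(2) *The proximal algorithm converges strongly for every proper convex lsc function with a minimizer, whenever $\sum\lambda_n=\infty$.*

(3) *Every gradient curve of such a function converges strongly.*

(4) *Every nested projection sequence converges strongly.*

(5) *For every closed convex $K\subset X$ and every admissible $F$ that is convex and lsc in its second variable, (3.10) converges strongly to a point of $E(K,F)$.*

*If these conditions fail, then no Fejér oracle method on $X\times\mathbb R$ converges strongly for all objectives and starting points.*

*Proof.* (1)⇒(4). By Theorem 3.1, the polygon of $\{p^i\}$ is $\varepsilon$-followed by a convergent sequence. Hence $\limsup_{i,j\to\infty}d(p^i,p^j)\le2\varepsilon$ for every $\varepsilon>0$, and $\{p^i\}$ is Cauchy. The same argument with Theorem 3.2 proves the final assertion.

(4)⇒(2). Proximal sequences are nested projection sequences.

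(4)⇒(3). Let $q_k=\gamma(kh)$ and $C_k=\{f\le f(q_k)\}$, and let $\{p^k\}$ be the nested projection sequence from $q_0$. By (2.4) and (2.6),
$$d^2(p^{k+1},q_{k+1})\le d^2(p^k,q_{k+1})\le d^2(p^k,q_k)+2h[f(q_k)-f(q_{k+1})].$$
Summing, and using (2.6) with $y=q_k$, we obtain
$$d(\gamma(t),p^k)\le2\big(2h[f(q_0)-\min f]\big)^{1/2}\qquad(kh\le t\le(k+1)h).$$
Since $\{p^k\}$ converges and $h$ is arbitrary, $\gamma(t)$ is Cauchy as $t\to\infty$.

(4)⇒(5). The sets $K_n$ are closed and convex, and they contain $E(K,F)$ by monotonicity. So $\{x^n\}$ converges to some $x^*\in K$. Taking $x=x^n$ and $y=x^{n+1}$ in (2.7) gives $d(x^n,J_Fx^n)\le d(x^n,x^{n+1})\to0$. Hence $J_Fx^*=x^*$.

Finally, for $F=F_f$ and $K=X$, induction and (2.5) show that (3.10) has $K_{n+1}=\{f\le f(y^n)\}$ and $x^{n+1}=\operatorname{prox}_fx^n$. Thus each of (2), (3) and (5) implies (1), by Example 2.1. □

We say that $X$ has *property (SC)* if these conditions hold. Every boundedly compact $X$ has it: a nested projection sequence then has a cluster point in $\bigcap C_i$, and converges to it by (2.4).

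Rigidity also constrains which solution a method selects.

**Theorem 3.4.** *An Hadamard space $X$ admits a stable Fejér method that converges to $P_{\arg\min f}\,x^0$ for all $f\in\Gamma(X)$ and $x^0\in X$ if and only if $X$ is an $\mathbb R$-tree.*

*Proof.* In an $\mathbb R$-tree, $P_Cx\in[x,y]$ for every $y\in C$. So the proximal iterates move monotonically along $[x^0,P_{\arg\min f}\,x^0]$. Their limit is a minimizer, and hence is the endpoint.

Conversely, suppose such a method exists. Let $D\subset C$ be nonempty closed convex sets. Apply Theorem 3.1 to the polygon from $x$ with $C_1=C$ and $C_i=D$ for $i\ge2$. It gives $d(P_Dx,P_DP_Cx)\le\varepsilon$ for all $\varepsilon>0$. Thus $P_DP_C=P_D$.

Now take $x,y,v\in X$ and put $p=P_{[y,v]}x$. Let $D=[y,p]$, and let $C$ be the closed ball about $y$ of radius $d(y,p)$. Since $d(y,x)\ge d(y,p)$, the point $x'=P_Cx$ lies on $[y,x]$ and $d(y,x')=d(y,p)$. Also $P_Dx'=P_Dx=p$, so (2.4) forces $x'=p$. Hence $p\in[x,y]$, and likewise $p\in[x,v]$. Every geodesic triangle is therefore a tripod. □

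**Corollary 3.1.** *On any Hadamard space, the proximal algorithm with $\lambda_n=1$ minimizes*
$$\sup\Big\{\frac{\sum_nd(x^n,x^{n+1})}{d(x^0,\arg\min f)}:\ f\in\Gamma(X),\ x^0\notin\arg\min f\Big\}\in[0,\infty]$$
*among all stable Fejér methods.*

*Proof.* Apply Theorem 3.1 to the polygon of a proximal sequence $\{p^i\}$. The starting point and the set of minimizers are unchanged. The given method passes within $\varepsilon$ of $p^0,\dots,p^N$ in this order, so its length is at least $\sum_{i<N}d(p^i,p^{i+1})-2N\varepsilon$. Let $\varepsilon\to0$ and then $N\to\infty$. □

We now decide property (SC) in two classes of spaces. The first proof uses the spiral underlying Hundal's example [18].

**Proposition 3.3.** *A nonempty closed convex subset $X$ of a Hilbert space has property (SC) if and only if it is boundedly compact.*

*Proof.* Suppose $X$ is not boundedly compact. After a translation, $0\in X$ and there are $v_n\in X$, $n\ge1$, tending weakly to $0$ with $\inf\|v_n\|>0$. Passing to a subsequence, we may assume that the projection of $v_n$ onto the span of its predecessors has norm at most $\|v_n\|/2$ and equals $\sum_{j<n}c_{nj}v_j$ with $|c_{nj}|\le2^{-j}$. The vectors $u_n=v_n-\sum_{j<n}c_{nj}v_j$ are then orthogonal, with norms bounded away from zero.

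Put $z=\sum_j2^{-j-1}v_j$. Both $z$ and $z+u_n/4$ are combinations of the $v_j$ with nonnegative coefficients of sum at most $1$, so they lie in $X$. Write $\hat u_n=u_n/\|u_n\|$. For some $\rho>0$, the set $X$ contains $z+sc$ whenever $0\le s\le\rho$ and $c$ lies on one of the arcs
$$\cos\phi\;\hat u_n+\sin\phi\;\hat u_{n+1},\qquad0\le\phi\le\pi/2.$$

Divide the $n$th arc into $2^n$ equal parts. List the division points as $c_0,c_1,\dots$, and let $\theta_k$ be the angle between $c_{k-1}$ and $c_k$. Since $\sum\theta_k^2<\infty$, the sequence
$$p^k=z+\rho\Big(\prod_{j=1}^k\cos\theta_j\Big)c_k$$
does not converge strongly.

If $c_k=\cos\phi\,\hat u_n+\sin\phi\,\hat u_{n+1}$ with $0<\phi\le\pi/2$, then $p^k-p^{k-1}$ is a positive multiple of $-\sin\phi\,\hat u_n+\cos\phi\,\hat u_{n+1}$. This vector is orthogonal to $c_k$ and has nonnegative inner product with each later $c_j$. Hence $p^k$ is the projection of $p^{k-1}$ onto the closed convex hull of $z,p^k,p^{k+1},\dots$. So condition (4) of Theorem 3.3 fails. □

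**Remark 3.1.** An infinite-dimensional Hilbert space has the form $X\times\mathbb R$, where $X$ lacks (SC). If (1.2) always converged strongly to a solution there, its restriction to the bifunctions $F_f$ would be a strongly convergent Fejér oracle method. This contradicts Theorem 3.3, so [19, Theorem 3.4] does not hold as printed.

The argument in [19] is valid for $x^{n+1}=P_{K_{n+1}}x^0$. The printed statement also becomes true if (SC) is assumed, since $\{x^n\}$ is a nested projection sequence and $d(x^n,y^n)\le2d(x^n,x^{n+1})$.

For $\rho>0$, the *infinite sector* $\mathbb S_\rho$ is $[0,\rho]\times[0,\infty)$, with all points $(0,\theta)$ identified and
$$d^2\big((s,\theta),(s',\theta')\big)=s^2+s'^2-2ss'\cos\min\{|\theta-\theta'|,\pi\}.$$
For the following complexes it is the only obstruction. Here no convexity or continuity of $F$ is needed.

**Theorem 3.5.** *Let $X$ be a piecewise Euclidean CAT(0) complex of dimension at most two, with finitely many isometry types of cells and not necessarily locally finite. The following are equivalent.*

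(1) *$X$ has property (SC).*

(2) *$X$ contains no isometric copy of any $\mathbb S_\rho$.*

(3) *For every closed convex $K\subset X$, every admissible $F$ and every $x^0\in K$, the sequence $J_F^nx^0$ converges strongly to a point of $E(K,F)$.*

*Proof.* (3)⇒(1) follows from Example 2.1(a).

(1)⇒(2). A copy of $\mathbb S_\rho$ is closed and convex in $X$. Let $\theta_k=\sum_{j=1}^k1/j$. The sets $C_k=\{\theta\ge\theta_k\}$, which include the apex, are closed and convex. Their nested projection sequence from $(\rho,0)$ is $p^k=(\rho\prod_{j=1}^k\cos(1/j),\theta_k)$, which does not converge.

(2)⇒(3). Put $T=J_F$ and $x^n=T^nx^0$. The sequence $\Delta$-converges to a fixed point $z$, and $r_n=d(x^n,z)$ decreases to some $r$. We assume $r>0$ and construct an infinite sector.

By [10, I.7.39 and II.5.6], for some $\rho\in(0,r)$ the closed $\rho$-ball about $z$ is isometric to the $\rho$-ball about the apex of the Euclidean cone over the link $\Sigma$ of $z$. This link is a metric graph with finitely many edge lengths and no cycle shorter than $2\pi$. The angle metric is $\measuredangle=\min\{d_\Sigma,\pi\}$. Subdivide $\Sigma$ so that its edges have length at most $\pi/4$, keeping finitely many lengths. Let $a^n\in[z,x^n]$ be at distance $\rho$ from $z$, and let $\sigma_n\in\Sigma$ be its direction. Since $d(x^n,x^{n+1})\to0$, we have $\measuredangle(\sigma_n,\sigma_{n+1})\to0$.

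*Step 1. For each $\xi\in\Sigma$, eventually $\measuredangle(\sigma_n,\xi)>\pi/3$.* Let $v$ be at distance $\rho/2$ from $z$ in the direction $\xi$. If $\measuredangle(\sigma_n,\xi)\le\pi/3$, then
$$d(v,x^n)\le d(v,a^n)+r_n-\rho\le r_n-(1-\sqrt3/2)\rho.$$
If this held along a subsequence, $z$ would not be the $\Delta$-limit.

*Step 2. Time shifts almost preserve or decrease angles.* The point $T^ka^n$ is within $\rho$ of $z$ and within $r_n-\rho$ of $x^{n+k}$. Inequality (2.3) with $t=\rho/r_{n+k}$ gives
$$d^2(T^ka^n,a^{n+k})\le t\,[(r_n-\rho)^2-(r_{n+k}-\rho)^2]\le r_n^2-r^2.$$
Hence $d(a^{n+k},a^{m+k})\le d(a^n,a^m)+o(1)$ as $n,m\to\infty$, uniformly in $k$. Since $d(a^n,a^m)=2\rho\sin(\measuredangle(\sigma_n,\sigma_m)/2)$, the same estimate holds for the angles.

Choose $\eta>0$ smaller than every edge length, and smaller than $\pi-\ell$ whenever $\ell<\pi$ is the length of an edge path. There are only finitely many such $\ell$. Join consecutive $\sigma_n$ by geodesics, whose lengths tend to zero. For large $N$ this gives a continuous path $\sigma:[N,\infty)\to\Sigma$ with
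$$\measuredangle(\sigma(s+h),\sigma(t+h))<\measuredangle(\sigma(s),\sigma(t))+\eta\qquad(s,t\ge N,\ h\ge0). \tag{3.11}$$
By Step 1, it eventually avoids any given vertex or closed edge.

*Step 3. Construction of a ray.* Take a vertex $v_0$ visited by $\sigma$, and let $t_0$ be the time of its last visit. After $t_0$ the path stays in one open edge until it reaches the other endpoint $v_1$. Let $t_1$ be the time of the last visit to $v_1$, and continue. The vertices $v_0,v_1,\dots$ are distinct, and the edges between consecutive ones form a ray $L\subset\Sigma$.

We claim that every geodesic of length less than $\pi$ with endpoints in $L$ lies in $L$. Otherwise it has a subarc, of length $\ell<\pi-\eta$, that joins two vertices $v_i,v_j$ and whose interior misses $L$. Let $h>0$ be the first number with
$$\measuredangle(\sigma(t_i+h),v_i)+\measuredangle(\sigma(t_j+h),v_j)=\eta.$$
The two points still lie on the edges $v_iv_{i+1}$ and $v_jv_{j+1}$, which are not part of the subarc. The path joining them through the subarc therefore does not backtrack, and it has length $\ell+\eta<\pi$. As $\Sigma$ has no cycle shorter than $2\pi$, this path is a geodesic. So the angle between the two points is $\ell+\eta$, contradicting (3.11).

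It follows that $\measuredangle$ restricted to $L$ is arc length truncated at $\pi$. The cone of radius $\rho$ over $L$ is thus an isometric copy of $\mathbb S_\rho$. □

**Example 3.1.** In a CAT(0) square complex, the edges of vertex links have length $\pi/2$. A ray in such a link has the property in Step 3 exactly when it is an induced path. Links of other points contain no rays. So a CAT(0) square complex has property (SC) if and only if no vertex link contains an infinite induced path.

A product of two simplicial trees of arbitrary valence has complete bipartite links, and therefore has (SC). Infinitely many squares glued consecutively around one vertex form a complex without (SC). On that complex, every stable Fejér method fails to converge strongly for some convex function.

## CONCLUSION AND REMARKS

Every stable Fejér method reproduces each proximal trajectory, to any accuracy, on a suitable convex objective with the same minimizers. Whether such methods can guarantee strong convergence, nearest solutions or short trajectories is therefore decided by the proximal algorithm on the same space.

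Our results leave three questions open. Theorem 3.3 holds in all Hadamard spaces, but we have no criterion like Theorem 3.5 for complexes of higher dimension. Theorem 3.2 concerns deterministic methods on $X\times\mathbb R$, and does not determine what oracle methods can achieve on $X$ itself. Finally, we do not know whether (SC) yields a stable, strongly convergent, Fejér monotone scheme for all admissible bifunctions, without convexity in the second variable.

## REFERENCES

[1] Alvarez, F.; Attouch, H. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Anal.* **9** (2001), 3–11.

[2] Ariza-Ruiz, D.; Leuştean, L.; López-Acedo, G. Firmly nonexpansive mappings in classes of geodesic spaces. *Trans. Amer. Math. Soc.* **366** (2014), 4299–4322.

[3] Bačák, M. The proximal point algorithm in metric spaces. *Israel J. Math.* **194** (2013), 689–701.

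[4] Bačák, M. *Convex analysis and optimization in Hadamard spaces*. De Gruyter, Berlin, 2014.

[5] Baillon, J.-B. Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$. *J. Funct. Anal.* **28** (1978), 369–376.

[6] Bauschke, H. H.; Combettes, P. L. A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. *Math. Oper. Res.* **26** (2001), 248–264.

[7] Bauschke, H. H.; Tung, T. T. Cesàro means of firmly nonexpansive iterates need not converge strongly. arXiv:2605.25491 (2026).

[8] Blum, E.; Oettli, W. From optimization and variational inequalities to equilibrium problems. *Math. Student* **63** (1994), 123–145.

[9] Bolte, J.; Pauwels, E. Curiosities and counterexamples in smooth convex optimization. *Math. Program.* **195** (2022), 553–603.

[10] Bridson, M. R.; Haefliger, A. *Metric spaces of non-positive curvature*. Springer, Berlin, 1999.

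[11] Bùi, M. N.; Luo, H.; Wang, X. The Douglas–Rachford algorithm for normal cones converges only weakly. arXiv:2610.26147 (2026).

[12] Chaipunya, P.; Kohsaka, F. The proximal point method and its two variants for monotone vector fields in Hadamard spaces. arXiv:2605.01354 (2026).

[13] Chaipunya, P.; Kohsaka, F.; Kumam, P. Monotone vector fields and generation of nonexpansive semigroups in complete CAT(0) spaces. *Numer. Funct. Anal. Optim.* **42** (2021), 989–1018.

[14] Daniilidis, A.; David, G.; Durand-Cartagena, E.; Lemenant, A. Rectifiability of self-contracted curves in the Euclidean space and applications. *J. Geom. Anal.* **25** (2015), 1211–1239.

[15] *FISTA converges only weakly*. Preprint, arXiv:2612.10287 (2026).

[16] Genel, A.; Lindenstrauss, J. An example concerning fixed points. *Israel J. Math.* **22** (1975), 81–86.

[17] Güler, O. On the convergence of the proximal point algorithm for convex minimization. *SIAM J. Control Optim.* **29** (1991), 403–419.

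[18] Hundal, H. S. An alternating projection that does not converge in norm. *Nonlinear Anal.* **57** (2004), 35–61.

[19] Inuwa, A. Y.; Chaipunya, P.; Kumam, P.; Salisu, S. Equilibrium problems and proximal algorithm using tangent space products. *Carpathian J. Math.* **40** (2024), no. 1, 65–76.

[20] Iusem, A. N.; Sosa, W. Iterative algorithms for equilibrium problems. *Optimization* **52** (2003), 301–316.

[21] Kimura, Y. Convergence of a sequence of sets in a Hadamard space and the shrinking projection method for a real Hilbert ball. *Abstr. Appl. Anal.* **2010**, Art. ID 582475.

[22] Longinetti, M.; Manselli, P.; Venturi, A. On steepest descent curves for quasi convex families in $\mathbb R^n$. *Math. Nachr.* **288** (2015), 420–442.

[23] Martinet, B. Régularisation d'inéquations variationnelles par approximations successives. *Rev. Française Informat. Recherche Opérationnelle* **4** (1970), 154–158.

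[24] Moreau, J. J. Evolution problem associated with a moving convex set in a Hilbert space. *J. Differential Equations* **26** (1977), 347–374.

[25] Nemirovsky, A. S.; Yudin, D. B. *Problem complexity and method efficiency in optimization*. Wiley, New York, 1983.

[26] Ohta, S. Self-contracted curves in CAT(0)-spaces and their rectifiability. *J. Geom. Anal.* **30** (2020), 936–967.

[27] Rockafellar, R. T. Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.* **14** (1976), 877–898.

[28] Solodov, M. V.; Svaiter, B. F. Forcing strong convergence of proximal point iterations in a Hilbert space. *Math. Program.* **87** (2000), 189–202.
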